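# Condition-free exact algorithms for ε-insensitive regression with noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that noise in the observations alone makes the cost of ε-support vector regression (ε-SVR) independent of the conditioning of the problem. Suppose that the $m$ observations are independent and have densities bounded by $\rho$. The inputs in $\mathbb R^n$, the regression function and the penalty parameter are arbitrary. Then the model with squared ε-insensitive loss can be solved exactly with an expected number of $O((m^5+mn^3)\log^2(2m+m\varepsilon\rho))$ real arithmetic operations. For the classical unsquared loss, the size of the observations also enters the logarithm. Both results rest on a deterministic smoothing algorithm for convex quadratic programming. Its cost depends only on the dimensions and on a given range containing the nonzero slacks of an optimal solution. Finally, suppose also that each observation misses any fixed interval of length $2\varepsilon$ with probability at least $p$. Then, with probability at least 0.9, the squared-loss model with Euclidean regularizer is solved exactly at the cost of two Gram matrices, work nearly linear in the input size, and a term polynomial in $n$, $1/p$ and $\log(m+m\varepsilon\rho)$.

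**Keywords** Support vector regression · Smoothing method · Convex quadratic programming · Strongly polynomial algorithm · Smoothed analysis

## 1 Introduction

Support vector regression fits a function to data $(A_1,y_1),\dots,(A_m,y_m)\in\mathbb R^n\times\mathbb R$ and charges nothing for errors of size at most $\varepsilon>0$. Put $a_i=(A_i,1)$, let $\omega\in\mathbb R^{n+1}$ collect the weights and the intercept, and write
$$r_i(\omega)=a_i^T\omega-y_i,\qquad |t|_\varepsilon=\max\{0,|t|-\varepsilon\}.$$
We consider
$$\min_\omega\ \frac12\omega^TQ\omega+\frac C\nu\sum_{i=1}^m|r_i(\omega)|_\varepsilon^\nu, \tag{1}$$
where $Q$ is positive semidefinite, $C>0$ and $\nu\in\{1,2\}$. The classical ε-SVR has $\nu=1$ and $Q=\mathrm{diag}(1,\dots,1,0)$. Smooth support vector machines use
$$\min_\omega\ \frac12\|\omega\|^2+\frac C2\sum_{i=1}^m|r_i(\omega)|_\varepsilon^2. \tag{2}$$

Lee, Hsieh and Huang [13] solve (2) by smoothing the loss and applying Newton's method. Gu, Chen, Ko, Lee and Chen [12] drive the smoothing parameter to zero. They prove global and locally quadratic convergence and observe good performance on large data sets, but they do not bound the total work. For $\varepsilon=0$, problem (2) is ridge regression, which is solved exactly with $O(mn^2+n^3)$ operations however ill-conditioned it is. We ask whether a bound of this kind survives for $\varepsilon>0$.

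For arbitrary data, this runs into the question of strongly polynomial linear programming [20]. Indeed, a system of linear inequalities with integer coefficients can be made two-sided by the usual big-$M$ bounds. Its solvability can then be read from the optimal value of an instance of (2) with huge $C$.

Known bounds accordingly depend on the matrices or need special structure. Interior point methods [16] and the smoothing Newton method of [9] pay for the logarithm of the accuracy, and the accuracy needed to identify the solution depends on the data. The algorithms of Tardos [22], Vavasis and Ye [24], and Granot and Skorin-Kapov [11] are insensitive to the right-hand side, but not to the matrices. Fixed dimension and special classes of programs are treated in [8,15,17]. Smoothed analysis [10,21] perturbs the matrix, which in regression means changing the design or the kernel.

Regression comes with a perturbation of its own. We assume only the following.

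**(N)** The observations $y_1,\dots,y_m$ are independent and have densities bounded by $\rho$. The data $A_i,Q,C,\varepsilon$ are fixed and arbitrary.

Nothing is assumed about the means of the $y_i$, so the model may be misspecified. We prove three results.

1. Every convex quadratic program can be solved exactly with a number of operations polynomial in its dimensions and in $\log(1/\gamma)$, provided that an interval $[\gamma D,D]$ containing the nonzero slacks of some optimal solution is given (Theorem 3.1). The Hessian, the constraint matrix and the multipliers are unrestricted.

2. Under (N), problem (2) is solved exactly with $O((m^5+mn^3)\log^2(2m+m\varepsilon\rho))$ expected operations (Theorem 4.1). This is polynomial in $m$ and $n$ even if the noise is exponentially smaller than $\varepsilon$. The theorem covers (1) as well, with $\|y\|_1(\rho+1/\varepsilon)$ entering the logarithm when $\nu=1$.

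3. Suppose also that each $y_i$ misses any fixed interval of length $2\varepsilon$ with probability at least $p$. Then, with probability at least 0.9, problem (2) is solved exactly at the cost of two Gram matrices, nearly linear further work, and a term polynomial in $n$, $1/p$ and $\log(m+m\varepsilon\rho)$ (Theorem 5.1). The number of passes over the data does not grow with $n$, whereas the pass bounds for general linear programs in [2,14] grow like $n$ or $\sqrt n$.

The closest earlier result is due to Chubanov [5], who treats linear programs in which the nonzero entries of an optimal solution lie in a known range. The difficulty with a quadratic objective is that its eigenvalues may occupy many unrelated scales. We show that a short list of smoothing parameters always contains one at which a solution of modest accuracy reveals a support vector. To our knowledge, the resulting bounds are the first polynomial operation counts for exact ε-SVR that hold for every design.

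Several ingredients are borrowed. Fixing one constraint at a time goes back to [22], jumping over empty scales to [24], and safe screening by variational inequalities appears in [25]. Gaps created by random right-hand sides are used in the analysis of the simplex method [3], and related isolation arguments occur in [4]. The sampling in Sect. 5 uses ideas from [6,7], the gradient correction of [19], and the aggregation of decided observations from [18].

Section 2 introduces the smoothing, and Sect. 3 gives the exact algorithm. Noisy observations are treated in Sect. 4, large data sets in Sect. 5, and kernels in Sect. 6. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. In Sect. 5 we also allow square roots and uniform random numbers. We write $[t]_+=\max\{0,t\}$, $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones.

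## 2 A smoothing of the plus function

We work with the more general problem
$$\min_{x\in\mathbb R^d}\ q(x)+\sum_{i=1}^k w_i[v_i(x)]_+, \tag{3}$$
where $q$ is a convex quadratic function, each $v_i$ is affine, and $w_i\in(0,\infty]$. A term with $w_i=\infty$ stands for the constraint $v_i(x)\le0$. For $D>0$ and $0<\gamma\le1$, an optimal solution $x^*$ is called *$(D,\gamma)$-separated* if, for every $i$,
$$v_i(x^*)=0\quad\text{or}\quad \gamma D\le|v_i(x^*)|\le D.$$

In this section we fix such a solution and write $v^*=v(x^*)$. Dividing $v_i$ by $D$ and multiplying $w_i$ by $D$, we may assume $D=1$. Set
$$\delta=\frac{\gamma}{25k^2},\qquad \theta=\frac{\delta}{100k},\qquad L=\log\frac{2k}{\gamma},$$
and let $\Lambda$ be the least power of two with $\Lambda\ge128k^3/\theta^2$. Define
$$\varphi(z)=\inf\{q(x):v(x)+\delta\mathbf 1=z\},\qquad
h(u)=\begin{cases}\sum_i w_i[u_i]_+&\text{if }u\in[-2,2]^k,\\ \infty&\text{otherwise.}\end{cases}$$

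The optimality conditions of (3) provide $\lambda^*\ge0$ such that $x^*$ minimizes $q+(\lambda^*)^Tv$ and
$$\lambda^*\in\partial h(v^*),\qquad -\lambda^*\in\partial\varphi(v^*+\delta\mathbf 1). \tag{4}$$
In particular $\varphi>-\infty$. Thus $\varphi$ is a convex quadratic function on an affine subspace, the infimum defining it is attained there, and $\varphi=\infty$ elsewhere. With $O((k+d)^3)$ operations we can write
$$\varphi(z)=\tfrac12z^TMz-f^Tz+\text{const}\qquad\text{for }Nz=z_0,$$
where $N$ is an orthogonal projector, $Nz_0=z_0$, $M\succeq0$, $MN=0$ and $Nf=0$.

For $c>0$, the smoothed problem is
$$\min_{z,u}\ \varphi(z)+\frac c2\|z-u\|^2+h(u). \tag{5}$$
Minimizing over $u$ rounds each kink by a parabola that starts at $v_i=-\delta$. This is the shape of the function $\psi_{\varepsilon,2}$ in [12], except that all terms share the curvature $c$ rather than the width.

Problem (5) has a solution $(z,u)$, since $h$ has compact domain. The vector $e(c)=z-u$ is unique by strict convexity in $z-u$. Put
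$$R_c=N+M(M+cI)^{-1},\qquad g_c=z_0+(M+cI)^{-1}f,$$
so that $0\preceq R_c\preceq I$. For fixed $u$, the minimizer of (5) is
$$z=z_0+(M+cI)^{-1}\big(f+c(I-N)u\big)=u+g_c-R_cu. \tag{6}$$
Hence the $u$-part of a solution of (5) minimizes
$$\tfrac12u^TR_cu-g_c^Tu+h(u)/c, \tag{7}$$
and
$$e(c)=g_c-R_cu,\qquad ce(c)\in\partial h(u),\qquad -ce(c)\in\partial\varphi(z). \tag{8}$$

Newton's method enters only through the following lemma.

**Lemma 2.1** *Let $R$ be a $k\times k$ matrix with $0\preceq R\preceq I$, let $g\in\mathbb R^k$ be arbitrary, and let $0<\kappa\le1/2$. Then $\frac12s^TRs-g^Ts$ can be minimized over $[-1,1]^k$ to additive error $\kappa$ with $O(k^{3.5}\log(2k/\kappa))$ operations.*

*Proof* On the box we have $|(Rs)_i|\le\sqrt k$. If $|g_i|>k$, the $i$-th partial derivative has constant sign, so we may fix $s_i=\operatorname{sgn}(g_i)$. The gradient in the remaining variables has norm $O(k^2)$ on the box.

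Apply the short-step logarithmic barrier method for convex quadratic objectives [16]. It can start at the center of the box with an objective weight of order $k^{-2}$. Each Newton step increases this weight by a factor $1+\Omega(k^{-1/2})$, and a weight of order $k/\kappa$ gives error $\kappa$. Thus $O(\sqrt k\log(2k/\kappa))$ steps suffice, each of cost $O(k^3)$. □

**Lemma 2.2** *The following hold.*

(a) *For any $c>0$, a vector $\tilde e(c)$ with $\|\tilde e(c)-e(c)\|\le\theta$ can be computed from $M,N,f,z_0$ with $O(k^{3.5}L)$ operations.*

(b) *The function $c\mapsto c\|e(c)\|$ is nondecreasing.*

*Proof* (a) In (7) write $u=u^+-u^-$ with $u^\pm\in[0,2]^k$. Fix $u_i^+=0$ when $w_i=\infty$, and replace the other terms $[u_i]_+$ by $u_i^+$. After a translation and a constant scaling, Lemma 2.1 gives a point $\tilde u$ with error at most $\theta^2/2$ in (7). If $u$ is optimal, this error is at least
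$$\tfrac12(\tilde u-u)^TR_c(\tilde u-u)\ge\tfrac12\|R_c(\tilde u-u)\|^2.$$
Take $\tilde e(c)=g_c-R_c\tilde u$.

(b) Let $c<c'$, $e=e(c)$ and $e'=e(c')$. By (8) and the monotonicity of $\partial h$ and $\partial\varphi$, we have $(ce-c'e')^T(e-e')\le0$. The Cauchy–Schwarz inequality then gives
$$(c\|e\|-c'\|e'\|)(\|e\|-\|e'\|)\le0.$$
If the first factor were positive, so would be the second. □

Next, we show that for suitable $c$ a large entry of $e(c)$ certifies $v_i^*\ge0$. The shift by $\delta$ is what makes the size of $\lambda^*$ irrelevant in the first case below.

**Lemma 2.3** *Suppose that $\|e(c)\|\le\delta$ or $c\ge\|\lambda^*\|_\infty/\delta$. Then $\|e(c)\|\le1$, and $|e_i(c)|\le\theta$ for every $i$ with $v_i^*<0$.*

*Proof* Write $e=e(c)$. By (4), (8) and the monotonicity of $\partial\varphi$, we have $(e-\lambda^*/c)^T(u+e-v^*-\delta\mathbf 1)\le0$, that is,
$$\sum_j(e_j-\lambda_j^*/c)(u_j-v_j^*)\le\sum_j(e_j-\lambda_j^*/c)(\delta-e_j). \tag{9}$$
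Every term on the left is nonnegative, because $h$ is convex and separable. We bound the right side in two cases.

(i) Let $\|e\|\le\delta$. Since $\lambda_j^*\ge0$ and $\delta-e_j\ge0$, each term is at most $e_j(\delta-e_j)\le\delta^2/4$.

(ii) Let $0\le\lambda_j^*/c\le\delta$ for all $j$. Each term is at most $(\delta-\lambda_j^*/c)^2/4\le\delta^2/4$. Moreover, the right side of (9) is nonnegative, so $e$ lies in the ball whose diameter joins $\lambda^*/c$ and $\delta\mathbf 1$. Hence $\|e\|\le2\delta\sqrt k\le1$.

Now let $v_i^*<0$. Then $\lambda_i^*=0$ and $-1\le v_i^*\le-\gamma$. By (8), $e_i>0$ implies $u_i\ge0$, and $e_i<0$ implies $u_i=-2$. In either case the $i$-th term on the left of (9) is at least $\gamma|e_i|$. Therefore $|e_i|\le k\delta^2/(4\gamma)=\theta$. □

It remains to find a suitable $c$. Bisection over all magnitudes would reintroduce a dependence on the data, so we first locate the scales at which $e(c)$ can change.

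Let $\mu_1\ge\dots\ge\mu_k\ge0$ be the eigenvalues of $M$, and let $E_j$ be their $j$-th elementary symmetric function, with $E_0=1$. The $E_j$ are obtained from the characteristic polynomial with $O(k^4)$ operations. For $1\le j\le\operatorname{rank}M$, put $\hat\mu_j=E_j/E_{j-1}$. Then
$$\mu_j/k\le\hat\mu_j\le k\mu_j. \tag{10}$$
Indeed, every set of $j$ indices contains an index at least $j$, which gives $E_j\le k\mu_jE_{j-1}$. Every set of $j-1$ indices misses an index at most $j$, which gives $\mu_jE_{j-1}\le jE_j$.

Define $G(\alpha)=\alpha(M+\alpha I)^{-1}f$ for $\alpha>0$, and let $G(0)$ be the projection of $f$ onto $\ker M$. In an eigenbasis of $M$ we see that $\|G(\alpha)\|$ is nondecreasing. The *anchors* are the finite positive numbers among
$$1,\qquad w_i,\qquad \hat\mu_j,\qquad \|G(0)\|_\infty,\qquad \|G(\hat\mu_j)\|_\infty .$$
There are $O(k)$ anchors, and they are computed with $O(k^4)$ operations.

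**Lemma 2.4** *Let $0<c<c'$. Suppose that $[c/\Lambda,\Lambda c']$ contains no anchor and that $\|e(c')\|\le1$. Then the following hold.*

(a) *$\|(g_c-R_cu)-(g_{c'}-R_{c'}u)\|\le7k^2/\Lambda\le\theta/2$ for all $u\in[-2,2]^k$.*

(b) *$\|e(c)-e(c')\|\le\theta$.*

*Proof* (a) Let $\alpha$ be the largest $\hat\mu_j$ below $c$, or $\alpha=0$ if there is none. By (10), every eigenvalue is either *low*, meaning $\mu_j\le k\alpha\le kc/\Lambda$, or *high*, meaning $\mu_j\ge\Lambda c'/k$. The numbers $\mu_j/(\mu_j+c)$ and $\mu_j/(\mu_j+c')$ both lie in $[0,k/\Lambda]$ in the first case, and both lie in $[1-k/\Lambda,1]$ in the second. Thus $\|R_c-R_{c'}\|\le k/\Lambda$.

By (8), $\|g_{c'}\|\le1+2\sqrt k\le3\sqrt k$. Since $z_0$ is orthogonal to $G(c')$,
$$\|G(\alpha)\|_\infty\le\|G(c')\|\le c'\|g_{c'}\|\le\Lambda c'.$$
The number on the left is zero or an anchor, so it is smaller than $c/\Lambda$.

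Now use an orthonormal eigenbasis of $M$. The $j$-th coordinate of $g_c-g_{c'}$ is
$$\frac{f_j}{\mu_j+c}-\frac{f_j}{\mu_j+c'}.$$
For a low eigenvalue, its absolute value is at most $|f_j|/c\le(k+1)|G(\alpha)_j|/c$. The low coordinates therefore have norm at most $2k^{3/2}/\Lambda$. For a high eigenvalue, the absolute value is at most $(k/\Lambda)|(g_{c'})_j|$. The high coordinates therefore have norm at most $3k^{3/2}/\Lambda$. Adding $\|(R_c-R_{c'})u\|\le2k^{3/2}/\Lambda$ proves (a).

(b) Let $u,u'$ minimize (7) for $c,c'$, and write $e=e(c)$ and $e'=e(c')$. Part (a) gives $\|g_c\|\le3\sqrt k+1$, so $\|e\|\le6\sqrt k<\Lambda$. For each $i$ there are two cases.

(i) If $w_i>\Lambda c'$, then $|e_i|<w_i/c$ and $|e_i'|<w_i/c'$. By (8), $e_i$ and $e_i'$ lie in the normal cones of $[-2,0]$ at $u_i$ and $u_i'$. Hence $(e_i-e_i')(u_i-u_i')\ge0$.

(ii) If $w_i<c/\Lambda$, then each of $e_i,e_i'$ is an element of the corresponding normal cone of $[-2,2]$ plus a number in $[0,1/\Lambda]$. Hence $(e_i-e_i')(u_i-u_i')\ge-4/\Lambda$.

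With $\zeta=u-u'$ we obtain $\zeta^T(e-e')\ge-4k/\Lambda$. By (a), $e-e'=-R_c\zeta+\eta$ with $\|\eta\|\le7k^2/\Lambda$. Since $\|\zeta\|\le4\sqrt k$,
$$\|R_c\zeta\|^2\le\zeta^TR_c\zeta\le4\sqrt k\,\|\eta\|+\frac{4k}{\Lambda}\le\frac{32k^3}{\Lambda}\le\frac{\theta^2}4.$$
Together with $\|\eta\|\le\theta/2$, this proves (b). □

## 3 An exact smoothing algorithm

The smoothing parameter is chosen from the grid
$$\mathcal G=\{2^j\alpha:\ \alpha\text{ an anchor},\ j\in\mathbb Z,\ |j|\le1+\log_2\Lambda\}.$$
It has $O(kL)$ points. Let $c_{\min}$ and $c_{\max}$ be the smallest and the largest. The interval $[c/\Lambda,\Lambda c']$ contains no anchor in each of the following situations:

- $c<c'=c_{\min}$;
- $c=c_{\max}<c'$;
- $c,c'$ are consecutive grid points and $c'>2c$.

The first two are immediate. In the third, an anchor in that interval would generate a doubling sequence of grid points that starts below $c'$ and ends above $c$. Such a sequence must meet $(c,c')$.

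We call $c\in\mathcal G$ *marked* if $\|\tilde e(c)\|>\delta/2$.

**Algorithm 3.1** *(An exact smoothing method)*

**Step 0** Given (3), $D$ and $\gamma$, rescale so that $D=1$.

**Step 1** If $k=0$, return a minimizer of $q$. Otherwise compute the parameters of Sect. 2, the function $\varphi$ and the grid $\mathcal G$ for the current problem.

**Step 2** If $f\in\operatorname{range}M$, let $Z$ be the affine subspace of minimizers of $\varphi$. By Lemma 2.1, find $u\in[-2,0]^k$ minimizing $\operatorname{dist}(u,Z)$ to within $\theta$. If this distance is at most $\delta$, let $z$ be the projection of $u$ onto $Z$, and return a point $x$ attaining $\varphi(z)$.

**Step 3** If $c_{\max}$ is marked, set $c=c_{\max}$. Otherwise bisect the sorted grid between $c_{\min}$ and $c_{\max}$ to find consecutive points $c^-<c$ with $c^-$ marked and $c$ unmarked. Choose $i$ maximizing $|\tilde e_i(c)|$.

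**Step 4** If $w_i<\infty$, add $w_iv_i$ to $q$ and replace $(v_i,w_i)$ by $(-v_i,\infty)$. If $w_i=\infty$, restrict the variable to $\{v_i=0\}$ and delete the $i$-th term. Go to Step 1.

If some step cannot be carried out, the algorithm reports failure.

**Proposition 3.1** *Suppose that the current problem has a $(1,\gamma)$-separated optimal solution $x^*$. Then the following hold.*

(a) *A point returned in Step 2 is optimal.*

(b) *If Step 3 is reached, then $c_{\min}$ is marked, so that the step is well defined.*

(c) *The index chosen in Step 3 satisfies $v_i(x^*)\ge0$.*

*Proof* (a) The point $x$ minimizes $q$, and $v(x)=z-\delta\mathbf 1\le u\le0$. So all plus terms vanish at $x$.

(b) Suppose that $c_{\min}$ is unmarked, and let $u$ minimize (7) for $c_{\min}$. Then $\|e(c_{\min})\|\le\delta/2+\theta$. Since $w_j/c_{\min}\ge2\Lambda$ for all $j$, (8) gives $u\in[-2,0]^k$. By Lemma 2.4(a),
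$$\|g_c-R_cu\|\le\delta/2+2\theta\qquad\text{for all }c<c_{\min}.$$
Thus $g_c$ stays bounded as $c\downarrow0$, which forces $f\in\operatorname{range}M$. The point (6) then converges to a point of $Z$, so $\operatorname{dist}(u,Z)\le\delta/2+2\theta$. As $\delta/2+3\theta\le\delta$, the algorithm would have stopped in Step 2.

(c) We discuss two cases.

(i) Let $c=c_{\max}$ be marked. Apply Lemma 2.3 to a sufficiently large $c'$, and then Lemma 2.4(b). This gives $|\tilde e_j(c)|\le3\theta$ whenever $v_j^*<0$.

(ii) Let $c^-$ be marked and $c$ unmarked. Then $\|e(c)\|\le\delta$, so Lemma 2.3 gives $|\tilde e_j(c)|\le2\theta$ whenever $v_j^*<0$. Also $\|e(c^-)\|\ge\delta/2-\theta$. Using Lemma 2.2(b) if $c\le2c^-$, and Lemma 2.4(b) otherwise, we get $\|e(c)\|\ge\delta/4-\theta$.

In both cases $\|\tilde e(c)\|\ge\delta/5$. Hence $|\tilde e_i(c)|\ge\delta/(5\sqrt k)\ge20\theta$, which excludes $v_i^*<0$. □

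**Theorem 3.1** *Let $k\ge1$, $D>0$ and $0<\gamma\le1$. Algorithm 3.1 stops after*
$$O\big(k^5\log^2(2k/\gamma)+kd^3\big)$$
*operations. If (3) has a $(D,\gamma)$-separated optimal solution, the algorithm returns an optimal solution of (3).*

*Proof* Step 4 restricts the problem to $\{v_i\ge0\}$ or to $\{v_i=0\}$, and it does not change the objective on that set. By Proposition 3.1(c), the set contains $x^*$. Hence $x^*$ remains optimal and separated, and every optimal solution of the new problem is optimal for the old one. Correctness follows by induction.

Each term is selected at most twice, so Step 1 is executed at most $2k+1$ times. Computing $\varphi$ and the anchors costs $O((k+d)^3+k^4)$. Sorting the grid costs $O(kL^2)$. Steps 2 and 3 make $O(\log(2kL))=O(L)$ calls to Lemma 2.1, each of cost $O(k^{3.5}L)$. Summing gives the bound. □

## 4 Support vector regression with noisy observations

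We now show that (N) provides a separated solution. The objective of (1) is convex, piecewise quadratic and nonnegative, so it attains its minimum. Let $\omega^*$ be the minimizer of least norm.

Call an index $i$ *flat* if the loss is affine near $r_i(\omega^*)$. This means $|r_i(\omega^*)|<\varepsilon$ when $\nu=2$, and $|r_i(\omega^*)|\ne\varepsilon$ when $\nu=1$. Define
$$\Gamma=\min_{i\text{ flat}}\big||r_i(\omega^*)|-\varepsilon\big|,$$
with $\Gamma=\infty$ if no index is flat.

**Lemma 4.1** *Under (N), $\Pr(\Gamma<t)\le12m\rho t$ for all $t>0$.*

*Proof* For $\sigma\in\{-1,0,1\}$, replace the $i$-th loss term in (1) by $C\sigma a_i^T\omega$. Let $\omega^{i,\sigma}$ be the least-norm minimizer of the resulting problem, when a minimizer exists. This point does not depend on $y_i$.

Suppose that $i$ is flat and that the loss has slope $\sigma$ at $r_i(\omega^*)$. Near $\omega^*$ the two objectives differ by a constant. By convexity, $\omega^*$ minimizes the new objective, and the two solution sets agree near $\omega^*$. By convexity again, $\omega^*$ has least norm in the new solution set, so $\omega^*=\omega^{i,\sigma}$.

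Consequently, $\Gamma<t$ implies that some $y_i$ lies within $t$ of one of the six numbers $a_i^T\omega^{i,\sigma}\pm\varepsilon$. Conditionally on the other observations, this has probability at most $12\rho t$. □

Lemma 4.1 says nothing about the multipliers, whose magnitudes may be arbitrarily far apart. This is why Theorem 3.1 must not depend on them.

**Theorem 4.1** *Assume (N), and put*
$$\beta=\begin{cases}2+\varepsilon\rho&\text{if }\nu=2,\\ 2+(\rho+1/\varepsilon)(\|y\|_1+\varepsilon)&\text{if }\nu=1.\end{cases}$$
*There is a deterministic algorithm, which need not know $\rho$, that almost surely returns an exact solution of (1). Its expected number of operations is*
$$O\big((m^5+mn^3)\,\mathbb E\log^2(m\beta)\big),$$
*with an absolute implied constant.*

*Proof* We first write (1) in the form (3) with $k=2m$.

(i) For $\nu=2$, use the variables $(\omega,s)$ and the problem
$$\min\ \frac12\omega^TQ\omega+\frac C2\sum_i(r_i(\omega)-s_i)^2\quad\text{s.t.}\quad \pm s_i-\varepsilon\le0. \tag{11}$$
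An optimal solution is $(\omega^*,s^*)$, where $s_i^*$ is the projection of $r_i(\omega^*)$ onto $[-\varepsilon,\varepsilon]$. Take $D=2\varepsilon$.

(ii) For $\nu=1$, use the terms $C[\pm r_i(\omega)-\varepsilon]_+$. Comparison with $\omega=0$ gives $\sum_i|r_i(\omega^*)|_\varepsilon\le\|y\|_1$. Take $D=\|y\|_1+2\varepsilon$.

In both cases the indicated solution is $(D,\gamma^*)$-separated with $\gamma^*=\min\{\Gamma,2\varepsilon\}/D$.

Run Algorithm 3.1 with $\gamma=(2m)^{-2^j}$ for $j=0,1,\dots$, until its output passes an optimality test. For $\nu=2$, the test is that the gradient of (1) vanishes.

For $\nu=1$, note that almost surely, for every $\omega$, the vectors $a_i$ with $|r_i(\omega)|=\varepsilon$ are linearly independent. Otherwise $y$ would lie on one of finitely many fixed hyperplanes. Hence the multipliers of these observations are determined by a linear system. The test is that this system is solvable and that each multiplier lies between $0$ and $C\operatorname{sgn}(r_i(\omega))$.

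The procedure stops at the latest when $\gamma\le\gamma^*$. Since $\log(1/\gamma)$ doubles in each run, Theorem 3.1 bounds the total cost by $O((m^5+mn^3)\log^2(2m/\gamma^*))$. Finally,
$$\log\frac{2m}{\gamma^*}\le O(\log(m\beta))+X,\qquad X=\Big[\log\frac1{12m\rho\Gamma}\Big]_+.$$
By Lemma 4.1, $\Pr(X>t)\le\exp(-t)$, so $\mathbb EX^2\le2$. □

The same argument applies to worst-case quadratic programs with two-sided constraints, if the algorithm supplies the noise itself.

**Corollary 4.1** *Suppose that a convex quadratic program in $d$ variables, with $m$ constraints $l_i\le a_i^Tx\le u_i$ and finite bounds $l_i<u_i$, has an optimal solution. Let $0<\eta\le1/2$, and move each bound outward by an independent uniform amount in $[0,\eta(u_i-l_i)]$. With probability at least $1-\eta$, the perturbed program is solved exactly with $O(m^5\log^2(m/\eta)+md^3)$ operations.*

*Proof* Scale the constraints so that $u_i-l_i=1$. The perturbed program is feasible, and the multipliers of the original program show that it is bounded below. So it has a least-norm solution, whose slacks are at most $3$.

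As in Lemma 4.1, deleting an inactive bound leaves this solution unchanged. Hence each of the $2m$ slacks lies in $(0,t)$ with probability at most $t/\eta$. Take $t=\eta^2/(2m)$, and apply Theorem 3.1 with $D=3$ and $\gamma=t/3$. □

## 5 Large data sets

In this section we consider (2) with $m>n\ge1$, and we add the assumption
$$\Pr(|y_i-t|>\varepsilon)\ge p>0\qquad\text{for all }i\text{ and all }t\in\mathbb R. \tag{12}$$
For example, Gaussian noise with standard deviation at least $\varepsilon$ satisfies (12) with $p=0.3$. The algorithm is given $\rho$ and $p$.

Put $d=n+1$ and $\bar m=m(1+\varepsilon\rho)$. Dividing (2) by $C$, we write
$$F(\omega)=\frac{\|\omega\|^2}{2C}+\sum_iF_i(\omega),\qquad F_i=\tfrac12|r_i|_\varepsilon^2,\qquad
H(\omega)=\frac IC+\sum_{i:\,|r_i(\omega)|>\varepsilon}a_ia_i^T.$$
Along any line with direction $u$, the second derivative of $F$ is $u^TH(\omega)u$ almost everywhere. For a large absolute constant $c_0$, set
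$$K=\lceil c_0d\log\bar m/p\rceil,\qquad \delta_0=\frac{\varepsilon}{c_0m^2\bar m}.$$
Let $V(u)$ be the sum of the numbers $(a_j^Tu)^2$ after the $K$ largest have been removed. It is zero if $K\ge m$.

We use two elementary facts.

- By Sauer's lemma, at most $(2m+1)^{d+1}$ subsets of $2m$ linear forms on $\mathbb R^{d+1}$ can occur as the set of forms that are positive at a point.
- By Cramer's rule, a basis of maximal volume chosen from a finite family of vectors represents every member with coefficients in $[-1,1]$.

**Lemma 5.1** *Under (N) and (12), the following hold with probability at least 0.99.*

(a) *$u^TH(\omega)u\ge\|u\|^2/C+(p/2)V(u)$ for all $\omega$ and $u$.*

(b) *For every $\omega$, fewer than $2d$ indices satisfy $\big||r_i(\omega)|-\varepsilon\big|\le\delta_0$.*

*Proof* (a) Given $\omega$, let $\omega'$ be the least-norm point satisfying all those inequalities $|r_i|\le\varepsilon$ that hold at $\omega$. Then $H(\omega)\succeq H(\omega')$. Moreover, $\omega'$ is the least-norm solution of at most $d$ independent equations $r_i=\pm\varepsilon$, $i\in B$. There are at most $(2m+1)^d$ choices of $B$ and the signs.

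The sets $U=\{j:|a_j^Tu|>t\}$ do not depend on $y$, and there are at most $(2m+1)^{d+1}$ of them. Fix $B$, the signs, and $U$ with $|U|>K$, and condition on the $y_i$ with $i\in B$. At least $3|U|/4$ indices lie in $U\setminus B$. Each of them has $|r_j(\omega')|>\varepsilon$ with probability at least $p$, independently. By Chernoff's bound, at least $p|U|/2$ of them do so, except with probability $\exp(-pK/24)$.

For large $c_0$, a union bound makes this true for all choices with probability at least $0.995$. Then
$$\sum_{j:\,|r_j(\omega')|>\varepsilon}(a_j^Tu)^2\ge\frac p2\int_0^\infty2t\,\big[\#\{j:|a_j^Tu|>t\}-K\big]_+\,dt=\frac p2V(u).$$

(b) Fix $2d$ indices and a sign for each, and choose a basis of maximal volume among their vectors $a_i$. Suppose that some $\omega$ puts all these residuals within $\delta_0$ of the chosen values $\pm\varepsilon$. Then each of the at least $d$ nonbasic observations lies within $(d+1)\delta_0$ of a number determined by the basic ones. The total probability is therefore at most
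$$(2m)^{2d}\big(2(d+1)\delta_0\rho\big)^d\le(16/c_0)^d\le0.005.\qquad\square$$

Next we compute importance scores. Draw $J=\lceil c_0\log\bar m\rceil$ independent subsets $S_1,\dots,S_J$, each containing every index independently with probability $1/(2K)$. Put
$$P_l=\frac IC+\sum_{j\in S_l}a_ja_j^T,\qquad \sigma_i=\max_{l\le J}a_i^TP_l^{-1}a_i.$$

Apply a random sign matrix with $O(\log\bar m)$ rows to a Cholesky factor of each $P_l^{-1}$. By the Johnson–Lindenstrauss lemma [1], with probability at least $0.99$ this gives estimates $\sigma_i\le\tilde\sigma_i\le3\sigma_i$ for all $i$. Evaluating $\tilde\sigma_i$ costs $O(\log^2\bar m)$ operations per nonzero entry of $a_i$. Define
$$\tau_i=\min\{1,\ 1/m+2\tilde\sigma_i/p\},\qquad T=100(1+24JKd/p).$$
We call $i$ *light* if $\tau_i<1$, and we use the seminorm
$$\|u\|_\tau=\max_{i\text{ light}}|a_i^Tu|/\sqrt{\tau_i},$$
which is zero if no index is light.

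**Lemma 5.2** *Suppose that Lemma 5.1(a) holds. With probability at least 0.97 over the scores, $\sum_i\tau_i\le T$ and*
$$\|u\|_\tau^2\le u^TH(\omega)u\qquad\text{for all }\omega,u. \tag{13}$$

*Proof* For each $i$, fix a unit vector $u_i$ maximizing $(a_i^Tu)^2/(\|u\|^2/C+V(u))$. With probability at least $1/2$, the set $S_l$ misses the terms removed in $V(u_i)$. In that case the denominator at $u_i$ is at least $u_i^TP_lu_i$, so the maximum is at most $a_i^TP_l^{-1}a_i$. Except with probability $m2^{-J}\le0.01$, this happens for every $i$ and some $l$. Together with Lemma 5.1(a) and $\tilde\sigma_i\ge\sigma_i$, it gives (13).

Now fix $l$. Let $t_i$ be the value of $a_i^TP_l^{-1}a_i$ when $S_l$ is replaced by $S_l\cup\{i\}$. The Sherman–Morrison formula gives $\min\{1,a_i^TP_l^{-1}a_i\}\le2t_i$. Since $t_i$ is independent of the event $i\in S_l$,
$$\sum_i\mathbb Et_i=2K\,\mathbb E\sum_{i\in S_l}a_i^TP_l^{-1}a_i\le2Kd.$$
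Hence $\mathbb E\sum_i\min\{1,\sigma_i\}\le4JKd$. When the estimates are accurate, $\tau_i\le1/m+(6/p)\min\{1,\sigma_i\}$. Markov's inequality completes the proof. □

**Algorithm 5.1** *(Reduction to a small problem)*

**Step 0** Choose an integer $\ell$ with $1\le\ell\le\log_2\bar m$. Put $W=200(\varepsilon m/\delta_0)^2$ and $\kappa=\delta_0^2/3200$. Let $b$ be the least power of two with $b\ge32d^2TW^{1/\ell}$.

**Step 1** In one pass, form the matrices $P_l$ and the normal equations of (2) with $\varepsilon$ replaced by $0$. Let $\omega^0$ be the solution of these equations.

**Step 2** For $t=0,\dots,\ell-1$, use one pass to compute $\nabla F(\omega^t)$ and to draw a sample $S$ containing each $i$ independently with probability $\pi_i=\min\{1,b\tau_i\}$. Put
$$\hat F(\omega)=\frac{\|\omega\|^2}{2C}+\sum_{i\in S}\frac{F_i(\omega)}{\pi_i},\qquad
\Phi(\omega)=\hat F(\omega)+\big(\nabla F(\omega^t)-\nabla\hat F(\omega^t)\big)^T\omega.$$
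Let $\omega^{t+1}$ minimize $\Phi$ to additive error $\kappa$.

**Step 3** In a last pass, replace $F_i$ by its quadratic or zero piece at $\omega^\ell$ for every light $i$ with $\big||r_i(\omega^\ell)|-\varepsilon\big|>\delta_0$, and sum these pieces. Store all other observations.

**Step 4** Write the reduced problem as in (11). Solve it by Algorithm 3.1 with $D=2\varepsilon$ and $\gamma=1/(2400\bar m)$.

**Proposition 5.1** *Fix observations and scores for which the conclusions of Lemma 5.2 hold. Then $\|\omega^\ell-\omega^*\|_\tau\le\delta_0$ with probability at least 0.98.*

*Proof* Write $u^t=\omega^t-\omega^*$. By (11), $\omega^*$ is the ridge solution for the observations $y+s^*$, where $\|s^*\|\le\varepsilon\sqrt m$. The fitted values of ridge regression are a nonexpansive function of the observations. Since $\tau_i\ge1/m$, we get $\|u^0\|_\tau\le\varepsilon m$.

Let $\hat H(\omega)$ be the analogue of $H(\omega)$ for $\hat F$. Call a sample *good* if $\hat H(\omega)\succeq H(\omega)/2$ for all $\omega$. The matrix Chernoff bound [23] states that a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $1/b$ and with total mean $I$, dominates $I/2$ except with probability $d\exp(-b/8)$.

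If $\pi_i<1$, then $i$ is light, and (13) gives $a_i^TH(\omega)^{-1}a_i/\pi_i\le1/b$. The deterministic terms of $\hat H(\omega)$ can be split into pieces that are equally small, so the bound applies for each $\omega$. There are at most $(2m+1)^{d+1}$ sets $\{i:|r_i(\omega)|>\varepsilon\}$. By the choice of $b$, all $\ell$ samples are good with probability at least $0.99$.

Consider iteration $t$, and let $\chi_i$ be the indicator of $i\in S$. Since $\nabla F(\omega^*)=0$,
$$\xi:=\nabla\Phi(\omega^*)=\sum_{i:\,\pi_i<1}\Big(\frac{\chi_i}{\pi_i}-1\Big)\Delta_ia_i,\qquad |\Delta_i|\le|a_i^Tu^t|\le\sqrt{\tau_i}\,\|u^t\|_\tau,$$
where $\Delta_ia_i=\nabla F_i(\omega^*)-\nabla F_i(\omega^t)$.

Expand $\xi$ in a basis of maximal volume among the vectors $a_i/\sqrt{\tau_i}$ with $i$ light. Conditionally on the past, each coordinate has mean zero and variance at most
$$\sum_{i:\,\pi_i<1}\frac{\Delta_i^2\tau_i}{\pi_i}\le\frac Tb\|u^t\|_\tau^2.$$
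Let $\Xi$ be the sum of the absolute values of the coordinates. Then $|\xi^Tu|\le\Xi\|u\|_\tau$ for all $u$, and the conditional mean of $\Xi^2$ is at most $d^2T\|u^t\|_\tau^2/b$.

For a good sample, (13) gives
$$\kappa\ge\Phi(\omega^{t+1})-\Phi(\omega^*)\ge-\Xi\|u^{t+1}\|_\tau+\tfrac14\|u^{t+1}\|_\tau^2,$$
and hence $\|u^{t+1}\|_\tau^2\le16\Xi^2+8\kappa$.

Let $Y_t$ equal $\|u^t\|_\tau^2$ if the first $t$ samples are good, and zero otherwise. We have shown that
$$\mathbb EY_{t+1}\le\tfrac12W^{-1/\ell}\,\mathbb EY_t+8\kappa.$$
Thus $\mathbb EY_\ell\le\varepsilon^2m^2/W+16\kappa=\delta_0^2/100$, and Markov's inequality gives the result. □

**Theorem 5.1** *Assume (N), (12) and $m>n\ge1$. Let $\mathrm{nnz}$ be the total number of nonzero entries of $a_1,\dots,a_m$. Algorithm 5.1 makes $\ell+2$ passes over the data. With probability at least 0.9, it returns the exact solution of (2), and its cost consists of*

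(a) *two Gram matrices, each formed from a subset of the vectors $a_i$;*

(b) *$O(\ell\cdot\mathrm{nnz}\cdot\log^2\bar m)$ further operations on the data;*

(c) *a number of additional operations, and of stored real numbers, that is polynomial in $n$, $1/p$, $\log\bar m$ and $\bar m^{1/\ell}$.*

*Proof* Suppose that the conclusions of Lemmas 5.1 and 5.2 and of Proposition 5.1 hold. Every light index then satisfies $|r_i(\omega^\ell)-r_i(\omega^*)|\le\delta_0$. So each term replaced in Step 3 agrees with its replacement near $\omega^*$. The reduced objective is strongly convex and has zero gradient at $\omega^*$, which is therefore its unique minimizer.

At most $T$ indices are not light, and fewer than $2d$ light indices are stored, by Lemma 5.1(b). By Lemma 4.1, $\Gamma\ge2\varepsilon\gamma$ except with probability $0.01$. Theorem 3.1 then shows that Step 4 returns $\omega^*$ within the bound in (c).

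In Step 2, introduce the variables $s_i\in[-\varepsilon,\varepsilon]$, $i\in S$, as in (11), and eliminate $\omega$. The result is a convex quadratic function of $s$ with Hessian at most $\mathrm{diag}(1/\pi_i)\preceq mI$. After scaling, Lemma 2.1 applies with accuracy $\kappa/(m\varepsilon^2)=\bar m^{-O(1)}$. Except with probability $0.01$, the samples have total size at most $100\ell bT$, so these computations also fall under (c).

The Gram matrices are those of Steps 1 and 3. The gradients and scores are covered by (b). Accumulating the matrices $P_l$ has expected cost $O(Jd\cdot\mathrm{nnz}/K)=O(\mathrm{nnz})$, so it is also covered by (b), except with probability $0.01$. The failure probabilities add up to at most $0.09$. □

With $\ell=\lfloor\log_2\bar m\rfloor$ we have $\bar m^{1/\ell}\le4$, which gives the cost stated in the introduction. If $\bar m$ and $1/p$ are instead polynomial in $n$, every constant $\ell$ keeps the bound in (c) polynomial in $n$. Its degree decreases as $\ell$ grows.

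## 6 Nonlinear kernels and concluding remarks

The nonlinear machines of [12,13] replace the input matrix by a full or reduced kernel matrix. The usual reproducing kernel formulation also places the positive semidefinite kernel matrix in $Q$. Both are instances of (1) with $n\le m$.

Hence Theorem 4.1 applies whenever the kernel and the reduced set are chosen independently of the observations. Under (N), once the kernel matrix is given, the squared-loss machine is solved exactly with $O(m^5\log^2(2m+m\varepsilon\rho))$ expected operations, whatever its spectrum and whatever $C$. Under (12), Theorem 5.1 applies in the same way to (2) with a reduced kernel.

The two sides of the tube are essential, because they supply the upper bound $D$ on the slacks. For one-sided constraints, noise in the right-hand side does not simplify the problem: for every vector $y>0$, the system $Ax\le-y$ is solvable exactly when $Ax<0$ is. Our results therefore do not settle the strong polynomiality of linear programming.

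Finally, the bounds concern Algorithms 3.1 and 5.1 in exact arithmetic. They do not bound the iteration count of the smoothing Newton method in [12], and we have not optimized the degrees of the polynomials.

## References

1. Achlioptas, D.: Database-friendly random projections: Johnson–Lindenstrauss with binary coins. J. Comput. Syst. Sci. **66**, 671–687 (2003)
2. Assadi, S., Karpov, N., Zhang, Q.: Distributed and streaming linear programming in low dimensions. arXiv:1903.05617 (2019)
3. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by the book. Preprint (2025)
4. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
5. Chubanov, S.: A polynomial algorithm for linear optimization which is strongly polynomial under certain conditions on optimal solutions. Preprint, Optimization Online (2015)
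6. Clarkson, K.L., Wang, R., Woodruff, D.P.: Dimensionality reduction for Tukey regression. In: Proceedings of ICML (2019)
7. Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform sampling for matrix approximation. In: Proceedings of ITCS (2015)
8. Dadush, D., Koh, Z.K., Natura, B., Olver, N., Végh, L.A.: Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073 (2026)
9. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)
10. Dunagan, J., Spielman, D.A., Teng, S.-H.: Smoothed analysis of condition numbers and complexity implications for linear programming. Math. Program. **126**, 315–350 (2011)
11. Granot, F., Skorin-Kapov, J.: Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. Math. Program. **46**, 225–236 (1990)
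12. Gu, W., Chen, W.-P., Ko, C.-H., Lee, Y.-J., Chen, J.-S.: Two smooth support vector machines for ε-insensitive regression. Comput. Optim. Appl., https://doi.org/10.1007/s10589-017-9975-9 (2017)
13. Lee, Y.-J., Hsieh, W.-F., Huang, C.-M.: ε-SSVR: a smooth support vector machine for ε-insensitive regression. IEEE Trans. Knowl. Data Eng. **17**, 678–685 (2005)
14. Liu, S.C., Song, Z., Zhang, H., Zhang, L., Zhou, T.: Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106
15. Megiddo, N., Tamir, A.: Linear time algorithms for some separable quadratic programming problems. Oper. Res. Lett. **13**, 203–211 (1993)
16. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
17. Pang, J.-S., Han, S.: Some strongly polynomially solvable convex quadratic programs with bounded variables. SIAM J. Optim. **33**, 899–920 (2023)
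18. Portnoy, S., Koenker, R.: The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. Stat. Sci. **12**, 279–300 (1997)
19. Shamir, O., Srebro, N., Zhang, T.: Communication-efficient distributed optimization using an approximate Newton-type method. In: Proceedings of ICML (2014)
20. Smale, S.: Mathematical problems for the next century. Math. Intell. **20**(2), 7–15 (1998)
21. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
22. Tardos, É.: A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. **34**, 250–256 (1986)
23. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
24. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120 (1996)
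25. Wang, J., Wonka, P., Ye, J.: Scaling SVM and least absolute deviations via exact data reduction. arXiv:1310.7048 (2013)
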